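# A Short Proof of the Criterion for Polynomial Uniform Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

For each $n$, let $P_n$ be a distribution on $\{0,1\}^n$ and $F_n$ a nonempty family of events. Let $M(n,t)$ be the expected Vapnik-Chervonenkis dimension of $F_n$ on $t$ independent examples, divided by $t$. Bertoni, Campadelli, Morpurgo and Panizza proved that samples of polynomial size suffice for uniform convergence of frequencies to probabilities iff $M(n,t)=O(n/t^\beta)$ for some $\beta>0$. We give a short, self-contained proof. Sufficiency follows from a one-step recursion, which trades an example for a splitting of the family at a random point. This recursion replaces the double sample, the symmetrization, Hoeffding's bound and the maximal inequality of the usual argument. The other two ingredients, a counting lemma and the estimate giving necessity, rest on classical ideas and are proved in a few lines each.

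## 1 INTRODUCTION

In the PAC model [Valiant, 1984] a hypothesis is selected by looking at the examples, so one wants empirical errors to be close to true errors for all hypotheses at once. For a fixed distribution, this uniform convergence is characterized by an entropy condition [Vapnik & Chervonenkis, 1971]. The version in which the sample size must be polynomial was introduced in [Bertoni et al., 1991], and characterized there by the expected Vapnik-Chervonenkis dimension of the family on the sample. That proof imports both directions of the 1971 argument, in two lemmas stated without proof, and needs two further lemmas for necessity.

The shortest route we know in the literature combines standard facts on Rademacher averages [Giné & Zinn, 1984; Massart, 2000; Bartlett, 2013]. For sufficiency, one introduces a second sample, exchanges the two samples by random signs, and conditions on the points. One then applies Hoeffding's bound to the signed sums, a maximal inequality to the traces of the family, and Sauer's lemma to the number of traces. The detour is made because two events with the same trace on the sample may have different probabilities.

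Here we avoid the detour. If $f$ is a boolean function with mean $P_f$, then

$$1+\lambda\,(f(x)-P_f)=(1-\lambda)+\lambda f(x)+\lambda\,E_y[1-f(y)]. \tag{1}$$

The second term on the right selects the functions equal to 1 at a random point, and the third selects those equal to 0 at a random point. On average, therefore, multiplying by (1) costs no more than splitting the family at a random point with probability $\lambda$. Repeating this step gives an exponential deviation bound from Markov's inequality alone.

To our knowledge this argument is new. The resulting bound is known up to constants, by symmetrization together with the concentration results of [Boucheron et al., 2000]. Products of factors like (1) are familiar from betting proofs of deviation inequalities (see, e.g., [Orabona, 2026]), and induction on the number of examples is familiar from [Talagrand, 1995]. Among earlier proofs without symmetrization, that of [Catoni, 2004] retains a second sample, and that of [Adams & Nobel, 2010] is qualitative and assumes finite dimension. Our counting lemma is due to [Pajor, 1985]. Our proof of necessity is a compact form of the standard argument by random signs.

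Section 2 fixes the notation and proves the counting lemma. Section 3 states the theorem, and section 4 proves its two substantial implications. Section 5 records a consequence for learning. No proof depends on a cited result.

## 2 PRELIMINARY DEFINITIONS AND RESULTS

Let $P$ be a distribution on a finite set $X$, and let $F$ be a nonempty family of functions $f:X\to\{0,1\}$. A *$t$-sample* $\underline x=(x_1,\dots,x_t)$ consists of independent points with distribution $P$. We write $E_y$ for the average over a point $y$ with distribution $P$, and put

$$P_f=E_y f(y),\qquad \nu_f=\frac1t\sum_{i=1}^t f(x_i),\qquad \Pi_F^{(t)}=\max_{f\in F}|\nu_f-P_f|.$$

The *index* $\Delta_F(\underline x)$ is the number of distinct vectors $(f(x_1),\dots,f(x_t))$ with $f\in F$. The *entropy* is $H_F(t)=E\ln\Delta_F(\underline x)$, with natural logarithms.

A family *shatters* a set $A\subseteq X$ if every map $A\to\{0,1\}$ is the restriction of one of its members. In particular, every nonempty family shatters $\emptyset$. Let $C_F(\underline x)$ be the largest size of a subset of $\{x_1,\dots,x_t\}$ shattered by $F$.

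Let $\mathcal G$ be a partition of $F$ into nonempty classes. To *split* $\mathcal G$ at a point $y$ is to replace each class $G$ by its two halves

$$G_0=\{f\in G: f(y)=0\},\qquad G_1=\{f\in G:f(y)=1\},$$

discarding empty halves. We call the result $\mathcal G^y$. Splitting the trivial partition $\{F\}$ at $x_1,\dots,x_t$ produces exactly $\Delta_F(\underline x)$ classes.

The following form of Sauer's lemma [Sauer, 1972] is from [Pajor, 1985]. We include its usual proof.

**Lemma 2.1** *$F$ shatters at least $\Delta_F(\underline x)$ subsets of $\{x_1,\dots,x_t\}$.*

*Proof.* Let $N(G)$ count the subsets of the sample shattered by $G$, and split $G$ at a sample point $y$. A set shattered by a half omits $y$ and is shattered by $G$. If $A$ is shattered by both halves, then $G$ also shatters $A\cup\{y\}$. Hence $N(G)\ge N(G_0)+N(G_1)$. After splitting $\{F\}$ at all the sample points we have $\Delta_F(\underline x)$ classes, each with $N\ge1$. ∎

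## 3 POLYNOMIAL UNIFORM CONVERGENCE

For $n\ge1$, let $P_n$ be a distribution on $X_n=\{0,1\}^n$, and let $F_n$ be a nonempty family of boolean functions on $X_n$. Throughout, $\varepsilon$ and $\delta$ range over $(0,1]$, since the conditions below are trivial for larger values. Polynomials bounding sample sizes may be taken to have nonnegative coefficients.

**Definition 3.1** *The family $\{(X_n,P_n,F_n)\}_{n\ge1}$ has polynomial uniform convergence if there is a polynomial $p$ such that, for all $n,\varepsilon,\delta$,*

$$t\ge p(n,1/\varepsilon,1/\delta)\ \Longrightarrow\ \Pr\{\Pi_{F_n}^{(t)}>\varepsilon\}<\delta .$$

Put $M(n,t)=E\,C_{F_n}(\underline x)/t$. This number lies in $[0,1]$, and it controls the entropy.

**Lemma 3.1** $H_{F_n}(t)\le 2nt\,M(n,t)$.

*Proof.* The set $X_n$ has at most $(2^n+1)^d\le e^{2nd}$ subsets of size at most $d$. Lemma 2.1 therefore gives $\ln\Delta_{F_n}(\underline x)\le 2n\,C_{F_n}(\underline x)$. Take expectations. ∎

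We can now state the main theorem of [Bertoni et al., 1991].

**Theorem 3.1** *For every family $\{(X_n,P_n,F_n)\}_{n\ge1}$ as above, these conditions are equivalent.*

*C1. The family has polynomial uniform convergence.*

*C2. For some $\beta>0$ we have $M(n,t)=O(n/t^\beta)$, with a constant independent of $n$ and $t$.*

*C3. There is a polynomial $\psi$ such that, for all $n$ and $\varepsilon$, $t\ge\psi(n,1/\varepsilon)$ implies $M(n,t)<\varepsilon$.*

*Proof.* As in the original paper, C2 and C3 are related by solving for $t$ or for $\varepsilon$.

- C2 ⇒ C3. Suppose $M(n,t)\le an/t^\beta$ with $a\ge1$, and choose an integer $c\ge1/\beta$. Then $t\ge(2an/\varepsilon)^c$ gives $M(n,t)\le\varepsilon/2$.
- C3 ⇒ C2. Choose $a,c\ge1$ such that $\psi(n,u)\le(anu)^c$ for all $n,u\ge1$. Given $n$ and $t$, put $\eta=an/t^{1/c}$. If $\eta\le1$, then $t=(an/\eta)^c\ge\psi(n,1/\eta)$, so $M(n,t)<\eta$. If $\eta>1$, the same inequality is trivial. Thus C2 holds with $\beta=1/c$.

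The implications C3 ⇒ C1 and C1 ⇒ C3 occupy the next section.

## 4 PROOF OF THE MAIN THEOREM

Each implication comes from one inequality, valid for any finite $(X,P,F)$ as in section 2. We begin with C3 ⇒ C1.

Fix $0<\lambda\le1/2$. For a partition $\mathcal G$ of $F$ and $t\ge0$, define the positive number

$$Z_t(\mathcal G)=E\sum_{G\in\mathcal G}\ \max_{f\in G}\ \prod_{i=1}^t\bigl(1+\lambda(f(x_i)-P_f)\bigr).$$

In particular, $Z_0(\mathcal G)$ is the number of classes. The next lemma trades one example for one splitting.

**Lemma 4.1** *For $t\ge1$, $\quad\ln Z_t(\mathcal G)\le E_y\ln Z_{t-1}(\mathcal G^y)$.*

*Proof.* Let $w_f>0$ be the product of the first $t-1$ factors. Expand the last factor by (1), and bound the maximum of a sum by the sum of the maxima. Since $x_t$ is independent of the $w_f$ and is distributed as $y$, for each class $G$ we get

$$E_{x_t}\max_{f\in G}w_f\bigl(1+\lambda(f(x_t)-P_f)\bigr)\le(1-\lambda)\max_{f\in G}w_f+\lambda\,E_y\Bigl[\max_{f\in G}w_f\,f(y)+\max_{f\in G}w_f\,(1-f(y))\Bigr].$$

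The two terms in square brackets are the maxima of $w_f$ over the halves $G_1$ and $G_0$, an empty half contributing 0. Summing over $G$ and averaging over $x_1,\dots,x_{t-1}$ gives

$$Z_t(\mathcal G)\le(1-\lambda)\,Z_{t-1}(\mathcal G)+\lambda\,E_yZ_{t-1}(\mathcal G^y). \tag{2}$$

Splitting a class keeps its maximum and adds at most one more, which is no larger. Hence $Z_{t-1}(\mathcal G^y)=(1+r(y))\,Z_{t-1}(\mathcal G)$ with $0\le r(y)\le1$. On this range $\lambda r\le r/2\le\ln(1+r)$, so (2) yields

$$\ln\frac{Z_t(\mathcal G)}{Z_{t-1}(\mathcal G)}\le\ln\bigl(1+\lambda E_y r(y)\bigr)\le\lambda E_y r(y)\le E_y\ln\frac{Z_{t-1}(\mathcal G^y)}{Z_{t-1}(\mathcal G)}.\qquad∎$$

**Theorem 4.1** *For finite $(X,P,F)$, $t\ge1$ and $0<\varepsilon\le1$,*

$$\Pr\{\Pi_F^{(t)}>\varepsilon\}\le2\exp\bigl(H_F(t)-t\varepsilon^2/4\bigr).$$

*Proof.* Take $\lambda=\varepsilon/2$ and apply Lemma 4.1 $t$ times, starting from $\{F\}$. This splits $F$ at $t$ independent points. Since $Z_0$ counts classes, we obtain $\ln Z_t(\{F\})\le H_F(t)$.

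Suppose $\nu_f-P_f>\varepsilon$. As $1+u\ge e^{u-u^2}$ for $|u|\le1/2$,

$$\prod_{i=1}^t\bigl(1+\lambda(f(x_i)-P_f)\bigr)\ge e^{\lambda t\varepsilon-\lambda^2t}=e^{t\varepsilon^2/4}.$$

The maximum of this product over $F$ has expectation $Z_t(\{F\})$. By Markov's inequality, such an $f$ therefore exists with probability at most $\exp(H_F(t)-t\varepsilon^2/4)$. For deviations of the other sign use the family $\{1-f:f\in F\}$, which has the same entropy. ∎

Now assume C3, and let

$$t\ge\psi\Bigl(n,\frac{16n}{\varepsilon^2}\Bigr)+\frac8{\varepsilon^2}\ln\frac2\delta. \tag{3}$$

Then $M(n,t)<\varepsilon^2/(16n)$, so $H_{F_n}(t)<t\varepsilon^2/8$ by Lemma 3.1. Theorem 4.1 gives

$$\Pr\{\Pi^{(t)}_{F_n}>\varepsilon\}<2e^{-t\varepsilon^2/8}\le\delta.$$

Since $\ln(2/\delta)\le2/\delta$, the right side of (3) is bounded by a polynomial in $n,1/\varepsilon,1/\delta$. This proves C1.

For the converse, we divide the sample at random into two parts and use a shattered set to tell them apart.

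**Theorem 4.2** *For finite $(X,P,F)$ and $t\ge1$,*

$$E\,C_F(\underline x)\le1+8t\,E\,\Pi_F^{(t)}.$$

*Proof.* For each $\underline x$, fix a set $S$ of $C_F(\underline x)$ indices whose points are distinct and form a shattered set. Let $\sigma_1,\dots,\sigma_t$ be independent uniform signs, independent of $\underline x$. Choose $f\in F$, depending only on $\underline x$ and $(\sigma_i)_{i\in S}$, so that for $i\in S$ we have $f(x_i)=1$ iff $\sigma_i=+1$. Put

$$T=\sum_{i=1}^t\sigma_i\,(f(x_i)-P_f).$$

First condition on $\underline x$. A term with $i\notin S$ has mean zero, because $\sigma_i$ is independent of $f$. A term with $i\in S$ equals $1-P_f$ or $P_f$, according to the sign $\sigma_i$. These terms are nonnegative, and two of them with opposite signs $\sigma_i$ add up to 1. Form $\lfloor|S|/2\rfloor$ disjoint pairs in $S$. Each pair receives opposite signs with probability $1/2$, so

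$$E\,T\ge\tfrac12\,E\lfloor|S|/2\rfloor\ge\bigl(E\,C_F(\underline x)-1\bigr)/4 .$$

Next, for a fixed set $I$ of indices, let $W(I)=\max_{g\in F}\bigl|\sum_{i\in I}(g(x_i)-P_g)\bigr|$. Each sum here is the conditional expectation of $t(\nu_g-P_g)$ given $(x_i)_{i\in I}$. Hence $E\,W(I)\le t\,E\,\Pi_F^{(t)}$. Now

$$T\le W(\{i:\sigma_i=+1\})+W(\{i:\sigma_i=-1\}),$$

so conditioning on the signs gives $E\,T\le2t\,E\,\Pi_F^{(t)}$. Compare the two bounds on $E\,T$. ∎

Assume C1, and let $t\ge p(n,32/\varepsilon,32/\varepsilon)+2/\varepsilon$. Since $\Pi_{F_n}^{(t)}\le1$,

$$E\,\Pi_{F_n}^{(t)}\le\varepsilon/32+\Pr\{\Pi_{F_n}^{(t)}>\varepsilon/32\}<\varepsilon/16 .$$

Theorem 4.2 gives $M(n,t)\le1/t+8\,E\,\Pi_{F_n}^{(t)}<\varepsilon$. This is C3, and the proof of Theorem 3.1 is complete. ∎

## 5 DISTRIBUTION-DEPENDENT PAC LEARNING

The criterion was applied in [Bertoni et al., 1991] to learners whose hypothesis nearly agrees with the examples. For such learners, (3) is an explicit sample size, logarithmic in $1/\delta$.

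**Corollary 5.1** *Assume C3, let $t$ satisfy (3), and fix a target $f\in F_n$. With probability greater than $1-\delta$, every $g\in F_n$ that disagrees with $f$ on at most $\varepsilon t$ of the $t$ examples satisfies $P_n\{g\ne f\}\le2\varepsilon$.*

*Proof.* The family $\{f\oplus g:g\in F_n\}$ shatters the same sets as $F_n$, so it has the same $M(n,t)$. Apply the estimate following (3) to this family. ∎

## 6 CONCLUSIONS AND OPEN PROBLEMS

Theorem 3.1 has been reduced to the two inequalities

$$\Pr\{\Pi_{F_n}^{(t)}>\varepsilon\}\le2\exp\bigl(2nt\,M(n,t)-t\varepsilon^2/4\bigr),\qquad M(n,t)\le8\,E\,\Pi_{F_n}^{(t)}+1/t .$$

Both the probabilistic and the combinatorial part of the first inequality come from one operation, splitting a family at a point.

We have not sought optimal rates. The factor $n$ comes only from the count in Lemma 3.1, and chaining [Dudley, 1978] gives the sharper estimate $E\,\Pi_{F_n}^{(t)}=O\bigl(\sqrt{M(n,t)+1/t}\bigr)$. We do not know whether a recursion as simple as (2) can yield this estimate.
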